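# The Price of Treating Slicing Schemes as Independent in Fused Inverse Regression

Claude

*Autonomous unpublished manuscript*

Fused estimators of the central subspace pool the slicing schemes with up to $K$ slices. FIRE accounts for the covariance between schemes, while DIRE adds their objective functions as if they were independent. We ask what this simplification costs. Each estimator is measured by the excess of its asymptotic variance over the limit for infinitely fine slicing, with $K$ growing after the sample size. We assume linearity, coverage, nondegeneracy, and smooth inverse moments. The excess of FIRE then has order $K^{-3}$ and is concentrated at rational quantile levels. That of DIRE has exact order $K^{-2}$, as for a single scheme. Fixed scalar weights remove this gap: the excess matrix of weighted DIRE is asymptotically a multiple of that of FIRE, and the multiple does not depend on the regression. It equals $72/49$ for weights $h^2$ on the schemes with $K/2<h\le K$ slices. The smallest multiple that any weights can guarantee is $9\zeta(3)^2/\pi^2\approx1.318$, attained by signed weights built from the Mertens function. In a smooth normal inverse model with one index, we also obtain the second-order risk of fused sliced inverse regression.

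KEY WORDS: Central subspace; Composite likelihood; Farey sequence; Inverse regression estimator; Sliced inverse regression.

## 1. INTRODUCTION

Sufficient dimension reduction seeks the smallest subspace onto which a predictor $X\in\mathbb R^p$ can be projected without losing information about a response $Y$. Sliced inverse regression (SIR; Li 1991) and the inverse regression estimator (IRE; Cook and Ni 2005) estimate this central subspace after cutting the range of $Y$ into $h$ slices.

To avoid choosing $h$, Cook and Zhang (2014) fused several quantile slicing schemes. Their estimator FIRE uses the joint covariance of all slice means, and they proved that its asymptotic variance is at most that of each parent. Their estimator DIRE discards the covariance between schemes. It is simpler, extends to other objective functions, and usually did better in their simulations. Their results leave open how much FIRE gains and how much of that gain DIRE gives up.

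We know of no quantitative answer in the literature. Hsing and Carroll (1992), Zhu and Ng (1995), and Lin, Zhao, and Liu (2018) studied one scheme with many slices. Portier and Delyon (2013) optimized over transformations of the response, and Portier (2016) accounted for random slice boundaries. Later ways of combining slices include fused sliced average variance estimation (An, Won, and Yoo 2017) and overlapping SIR (Zhang, Yu, and Wu 2018). Weighting the components of a composite likelihood goes back to Lindsay (1988). Averaging shifted or random partitions is known to reduce approximation error (Scott 1985; Arlot and Genuer 2014). Quantile schemes differ from those partitions because they share boundaries according to the common divisors of their slice numbers.

In this article we show that, for smooth inverse moments, this arithmetic determines the answer. With equal weights, DIRE gives up the whole improvement in order that FIRE achieves. With suitable weights, which need no estimation, it gives up only a constant factor. The factor is the same for every dimension, every direction, and every pattern of heteroscedasticity allowed by our conditions, and we find its best possible value.

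Several tools come from number theory: the integral of Franel (1924), the diagonalization of greatest common divisor forms familiar from Selberg's sieve (see also Lindqvist and Seip 1998), and elementary properties of Farey fractions. The total mass in our Farey limit is due to Hall (1970). The unweighted case of the divisor sum in Lemma A.2 was evaluated by Hilberdink, Luca, and Tóth (2020).

Section 2 defines the estimators and Section 3 gives the main results. Section 4 treats fused SIR when $K$ grows with the sample size, and Section 5 is a short discussion. Proofs are in the Appendix.

Throughout, $Z$ is the standardized predictor and $(\beta,\beta_0)$ is an orthogonal matrix whose first $d$ columns span the central subspace of $Y$ on $Z$. The dimensions $p$ and $d$ are fixed and known, and $r=p-d\ge1$. We put $T=\beta^TZ$ and $S=\beta_0^TZ$, and $\zeta$ denotes the Riemann zeta function.

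## 2. METHODOLOGY AND ESTIMATION

### 2.1 Review of IRE, FIRE, and DIRE

The data are $n$ independent copies of $(X,Y)$, where $Y$ has a continuous distribution function $F_Y$. Let $U=G^{-1}\{F_Y(Y)\}$, with density $f=G'$. We allow two choices of $G$:

- *quantile slicing*, where $G(u)=u$;
- *tail-refined slicing*, where $G$ is the Beta$(6,6)$ distribution function.

The second choice serves to cover unbounded inverse regression curves. A slicing scheme is a partition $\mathcal P$ of $(0,1]$ into right-closed intervals. The observation with the $i$th smallest response goes to the cell containing $G^{-1}(i/n)$. We write $\mathcal P_h$, or just $h$ in subscripts, for the partition into $h$ equal intervals.

Let $J$ hold the indicators of all slices but one, and let $\hat\xi=\hat\Sigma^{-1}\widehat{\mathrm{cov}}(X,J)$, where $\hat\Sigma$ is the sample covariance of $X$. Let $\hat\epsilon_i$ be the least squares residuals of $J$ on $X$, and let $\hat\Gamma_{\mathcal P}$ be the sample covariance of $\mathrm{vec}\{\hat\Sigma^{-1}(X_i-\bar X)\hat\epsilon_i^T\}$. IRE minimizes
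$$F_{\mathcal P}(B)=\min_C\ \mathrm{vec}(\hat\xi-BC)^T\,\hat\Gamma_{\mathcal P}^{-1}\,\mathrm{vec}(\hat\xi-BC)$$
over $d$-dimensional subspaces $\mathrm{span}(B)$.

FIRE is IRE on the common refinement of the fused schemes (Cook and Zhang 2014, sec. 3.2). For $h=2,\dots,K$, this refinement is the *Farey partition* $\mathcal F_K$, whose boundaries are the fractions with denominator at most $K$. It has about $3K^2/\pi^2$ cells. DIRE minimizes $\sum_hF_h(B)$.

### 2.2 Weighted Fusing

We consider the objective $\sum_{\mathcal P}w_{\mathcal P}F_{\mathcal P}(B)$ with finitely many nonrandom real weights. It includes all three estimators above. When it involves only $\mathcal P_2,\dots,\mathcal P_K$, we call the estimator *weighted DIRE*. It needs only the inner product matrices that DIRE already uses.

A *profile* is a bounded Riemann integrable function $W$ on $(0,1]$, extended by zero beyond 1, with $\int_0^1tW(t)\,dt=1$. It generates the weights
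$$w_h=\frac{hW(h/K)}{\sum_{k=2}^KkW(k/K)},\qquad h=2,\dots,K.\tag{2.1}$$

All these estimators are affine equivariant, so we work in the $Z$ scale and write an estimate as $\mathrm{span}(\beta+\beta_0\hat\Theta)$. Its asymptotic variance means that of the normal limit of $\sqrt n\,\mathrm{vec}\,\hat\Theta$.

## 3. ASYMPTOTIC PROPERTIES

### 3.1 Asymptotic Normality

Define the inverse moments
$$m(u)=E(T\mid U=u),\quad A(u)=E(SS^T\mid U=u),\quad A_k(u)=E(T_kSS^T\mid U=u),$$
for $k=1,\dots,d$. Put $\varrho(u)=1$ for quantile slicing and $\varrho(u)=1/\{u(1-u)\}$ for tail-refined slicing. We use two conditions.

**(C1)** $E|Z|^4<\infty$ and $E(S\mid T)=0$. For some $c>0$, $\mathrm{var}(S\mid T)\ge cI_r$. The matrix $\Lambda=\mathrm{var}\{m(U)\}$ satisfies $0<\Lambda<I_d$. The population version of each $\hat\Gamma_{\mathcal P}$ is nonsingular.

**(C2)** $A$ is bounded. Every entry $\phi$ of $m,A,A_1,\dots,A_d$ is twice continuously differentiable on $(0,1)$, with $|\phi'|\le C\varrho$ and $|\phi''|\le C\varrho^2$.

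Condition (C1) contains the usual linearity and coverage conditions. Neither normality nor constant variance is required.

One example under quantile slicing is the inverse model with $d=1$ and
$$T=m(U)+\sqrt{1-\lambda}\,Z_0,\qquad m\in C^2[0,1],\quad \int m=0,\quad\int m^2=\lambda\in(0,1),\tag{3.1}$$
where $(Z_0,S)$ is standard normal and independent of $U$. The normal linear regression model satisfies the conditions under tail-refined slicing. There $A=I_r$, $A_1=mI_r$, and $m=\sqrt\lambda\,\Phi^{-1}\circ G$, so (C2) follows from Mills' inequality.

For $g:(0,1)\to\mathbb R^r$ with $\|g\|^2=E|g(U)|^2<\infty$, let $\epsilon_g$ be the residual from the population linear regression of $g(U)$ on $T$. Define
$$[g,\tilde g]=E\{(S^T\epsilon_g)(S^T\epsilon_{\tilde g})\}.$$
This is an inner product on centered functions. For $\Delta\in\mathbb R^{r\times d}$, let $s_\Delta$ be the centered function satisfying
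$$[s_\Delta,g]=E\{g(U)^T\Delta m(U)\}\quad\text{for all }g.\tag{3.2}$$
Let $s(u)$ be the $r\times rd$ matrix with $s\,\mathrm{vec}\,\Delta=s_\Delta$. For matrix functions, $[\cdot,\cdot]$ denotes the matrix of inner products of columns. Let $\Pi_{\mathcal P}$ be the $[\cdot,\cdot]$-projection onto the centered step functions on $\mathcal P$.

**Lemma 1.** Assume (C1) and (C2). Then $s$ exists and $[s,s]>0$. Put $g=\sum w_{\mathcal P}\Pi_{\mathcal P}s$ and suppose that $[g,s]>0$. With probability tending to one, the weighted objective has a unique minimizer in a fixed neighborhood of the central subspace. This minimizer is asymptotically normal with variance
$$V=[g,s]^{-1}[g,g][g,s]^{-1}\ \ge\ V_\infty:=[s,s]^{-1}.$$
For nonnegative weights it is also the global minimizer, with probability tending to one.

For signed weights, the estimator always means this local minimizer. We call $V-V_\infty$ the *excess variance*.

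### 3.2 The Price of Independence

Let $Q(u)=f(u)\,V_\infty s'(u)^TA(u)s'(u)V_\infty$, which extends continuously to $[0,1]$. Define
$$\Omega=\frac1{12}\Big\{Q(0)+Q(1)+2\sum_{q\ge2}\frac1{q^3}\sum_{\substack{0<a<q\\ \gcd(a,q)=1}}Q\Big(\frac aq\Big)\Big\}.$$

**Theorem 1.** Assume (C1) and (C2). As $K\to\infty$, the following limits hold and are positive definite.

1. For IRE with $K$ slices, $K^2(V-V_\infty)\to\frac1{12}\int_0^1Q(u)\,du$.
2. For FIRE on $h=2,\dots,K$, $K^3(V-V_\infty)\to\Omega$.
3. For DIRE on $h=h_0,\dots,K$, with $h_0\ge2$ fixed, $K^2(V-V_\infty)$ converges.
4. For weighted DIRE with any profile $W$, $K^3(V-V_\infty)\to\kappa(W)\,\Omega$, where
$$\kappa(W)=\frac3{\pi^2}\int_0^1\Big\{\sum_{j\ge1}\frac{W(jt)}j\Big\}^2dt.$$

Part 1 has the form of a classical grouping correction and serves as the benchmark. Part 2 says that FIRE loses information mainly beside fractions with small denominators, where many schemes put a boundary at the same point.

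Part 2 also qualifies the analogy with composite quadrature offered by Cook and Zhang (2014). With $N$ cells, the fused partition has excess variance of order $N^{-3/2}$, while $N$ equal cells give $N^{-2}$. For large $N$, any advantage of the former must therefore be a finite-sample effect.

In part 4, two $rd\times rd$ matrices that depend on the whole regression become proportional, and the constant depends only on the weights. Table 1 lists some values.

*Table 1. Limiting ratio of the excess variance of weighted DIRE to that of FIRE*

| Weight on the scheme with $h$ slices | Ratio |
|---|---|
| $1$ (DIRE) | grows like $K$ |
| $h^2$ | $3-9\zeta(3)/\pi^2\approx1.904$ |
| $h^2$ for $h>K/2$, zero otherwise | $72/49\approx1.469$ |
| $h^2M(K/h)$ | $9\zeta(3)^2/\pi^2\approx1.318$ |

Here $M(x)=\sum_{j\le x}\mu(j)$ is the Mertens function, and $\mu$ is the Möbius function.

### 3.3 Optimal Weights

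The last row of Table 1 cannot be improved uniformly over regressions, even by weights that do not come from a profile. Let $J_2(k)=\sum_{j\mid k}\mu(j)(k/j)^2$ be Jordan's totient, and put $N_K=\sum_{k\le K}J_2(k)$. By the *linear example* we mean model (3.1) with $m(u)=\sqrt{12\lambda}\,(u-1/2)$.

**Theorem 2.** Let $\kappa^*=9\zeta(3)^2/\pi^2$.

1. Every profile has $\kappa(W)\ge\kappa^*$. Equality holds for $W(t)=3\zeta(3)\,tM(1/t)$, that is, for $w_h\propto h^2M(K/h)$.
2. In the linear example, for every $K\ge2$, the smallest excess variance of weighted DIRE over all real weights covered by Lemma 1 is exactly $I_r/\{\lambda(N_K-1)\}$. Its ratio to the excess variance of FIRE tends to $\kappa^*$.

Consequently, $\kappa^*$ is the smallest limiting ratio that a sequence of weights can guarantee over all regressions satisfying (C1) and (C2) under quantile slicing.

In the linear example, IRE with $h$ slices has excess variance $I_r/\{\lambda(h^2-1)\}$. Optimally weighted DIRE is therefore worth exactly $\sqrt{N_K}$ slices. For $K=15$, the value used by Cook and Zhang, this is $\sqrt{1032}\approx32.1$. FIRE then uses 72 slices and is worth 34.4.

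## 4. FUSED SIR WITH GROWING SLICING SCHEMES

Asymptotic variance ignores the noise from estimating many slice means. For fused SIR in model (3.1), this noise can be included.

Take nonnegative weights summing to one, on partitions whose cells have length at least $1/n$. Let $\hat P_{\mathcal P}$ be the $n\times n$ matrix that averages within slices, and put
$$\mathbf C=I_n-\mathbf 1\mathbf 1^T/n,\qquad \mathbf H=\sum w_{\mathcal P}(\hat P_{\mathcal P}-\mathbf 1\mathbf 1^T/n).$$
With data matrix $\mathbf X$, fused SIR maximizes $b^T\mathbf X^T\mathbf H\mathbf Xb/b^T\mathbf X^T\mathbf C\mathbf Xb$. Let $\vartheta_n$ be its angle with the true direction in the $Z$ scale, and define the excess risk
$$\mathcal R_n=\frac nr\,E\sin^2\vartheta_n-\frac{1-\lambda}\lambda.$$

Let $P_{\mathcal P}$ denote conditional expectation given the cell of $U$. Put $\bar m=\sum w_{\mathcal P}P_{\mathcal P}m$, and let $\bar m^\perp$ be its component orthogonal to $m$ in $L^2(0,1)$. Finally, set
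$$z=\frac{\mathrm{tr}\,\mathbf H}{n-1},\qquad\tau=\mathrm{tr}\{(\mathbf H-z\mathbf C)^2\},\qquad\gamma=\int\bar m\,m-\lambda z.$$

**Theorem 3.** In model (3.1), for each $\gamma_0>0$ and uniformly over all such weights and partitions with $\gamma\ge\gamma_0$,
$$\mathcal R_n=\frac{\|\bar m^\perp\|^2+(1-\lambda)\tau/n}{\gamma^2}+O(n^{-1}).$$

The balance between the two terms resembles the one that arises in choosing the number of instruments (Donald and Newey 2001).

**Corollary 1.** Assume model (3.1). Minima below are over nonrandom choices with $\bar m\ne0$.

1. For a single scheme with $h\le n/2$, the minimum of $\mathcal R_n$ has exact order $n^{-2/3}$. For the common refinement $\mathcal F_K$ with $K\le\sqrt n$, it has exact order $n^{-3/5}$.
2. A nonnegative profile with $K\asymp n^{1/4}$ gives $\mathcal R_n=O(n^{-3/4})$. In the linear example, no nonnegative weights on the schemes $2\le h\le\sqrt n$ give a smaller order.
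3. In the linear example, take equal weights on $h=3,\dots,K$ and minimize over $K\le\sqrt n$. The ratio of this minimum to that for a single scheme tends to
$$\Big\{\frac74-\frac{\pi^2}{16}-\Big(\frac{\pi^2}6-\frac54\Big)^2\Big\}^{1/3}\Big(\frac7{27}\Big)^{2/3}\approx0.40.$$

In the linear example, then, simply adding the schemes beats both their common refinement and the best single scheme. Cook and Zhang observed the same advantage for DIRE in most of their simulations.

## 5. DISCUSSION

A simple rule follows from Table 1: keep the schemes with $K/2<h\le K$ and weight them by $h^2$. Under (C1) and (C2), this uses half the schemes and has limiting excess variance $72/49$ times that of FIRE.

Some smoothness is needed. If $m$ in (3.1) is replaced by a step function with one jump at $1/2$, FIRE has no excess variance at all. In the normal linear model under ordinary quantile slicing, no scheme splits $(0,1/K]$, and that cell alone forces an excess of order at least $1/(K\log K)$. Tail-refined slicing restores the cubic rate, but its extreme slices are very small and call for large samples.

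Theorems 1 and 2 let $n$ grow before $K$. Theorem 3 lets them grow together, but only for SIR in model (3.1). It does not measure the cost of estimating the inner product matrices of FIRE and DIRE.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

Since $Y$ is independent of $Z$ given $T$, we have $E(S\mid T,U)=0$ and $E(SS^T\mid T,U)\ge cI_r$. Hence $A\ge cI_r$, and for centered $g$,
$$c\{1-\lambda_{\max}(\Lambda)\}\|g\|^2\le cE|\epsilon_g|^2\le[g,g]\le C\|g\|^2.\tag{A.1}$$
The upper bound uses the boundedness of $A$ and the fourth moments. The Riesz theorem gives $s$, and $\Lambda>0$ gives $[s,s]>0$.

Fix $\mathcal P$ and split $\hat\xi$ into its $T$ rows $\hat\xi_T$ and its $S$ rows $\hat\xi_S$. The population value of $\hat\xi_S$ is zero. Sample and population slices disagree on a fraction $o_p(1)$ of the observations, so $\hat\xi$ and $\hat\Gamma_{\mathcal P}$ are consistent. Conditionally on the responses, these disagreements change $n^{-1/2}\sum S_iJ_i^T$ by a term with mean zero and variance $o_p(1)$. The usual least squares expansion therefore gives
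$$\hat\xi_S=n^{-1}\sum S_i\epsilon_i^T+o_p(n^{-1/2}),$$
where $\epsilon$ is the population residual of the population slice indicators.

Put $L_\Theta=I\otimes(-\Theta,I_r)$. The residual formula of generalized least squares gives
$$F_{\mathcal P}(\beta+\beta_0\Theta)=\mathrm{vec}(\hat\xi_S-\Theta\hat\xi_T)^T(L_\Theta\hat\Gamma_{\mathcal P}L_\Theta^T)^{-1}\mathrm{vec}(\hat\xi_S-\Theta\hat\xi_T).$$
Consider the basis of step functions formed by multiplying a centered slice indicator by a coordinate vector of $\mathbb R^r$. Its Gram matrix under $[\cdot,\cdot]$ is the limit of $L_0\hat\Gamma_{\mathcal P}L_0^T$. By (3.2), its inner products with $s_\Delta$ are the entries of $\Delta\xi_T$. Thus the derivative of $F_{\mathcal P}$ at $\Theta=0$ in direction $\Delta$ is
$$-2n^{-1}\sum_i S_i^T\epsilon_{\Pi_{\mathcal P}s_\Delta,i}+o_p(n^{-1/2}).$$
The Hessian converges locally uniformly to a continuous limit, which equals $2[\Pi_{\mathcal P}s,s]$ at zero.

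After summing with the weights, the objective is strictly convex near zero with probability tending to one. A Taylor expansion and the central limit theorem give $V$, and the Cauchy–Schwarz inequality gives $V\ge V_\infty$.

For nonnegative weights, $[g,s]>0$ implies that the matrices $\xi$ with positive weight jointly span the central subspace. The objective then converges uniformly on the Grassmann manifold to a continuous nonnegative function that vanishes only there. Its global minimizer is therefore consistent. ∎

### A.2 Reduction to Sawtooth Functions

Let $\mathcal P$ be $\mathcal P_h$ or $\mathcal F_K$, with $h,K\ge2$, and write $l_I$ for the length of a cell $I$. Define $\sigma_{\mathcal P}(u)$ as $u$ minus the midpoint of its cell, and put
$$e_{\mathcal P}=s-\Pi_{\mathcal P}s,\qquad\alpha_{\mathcal P}=\Big(\sum_Il_I^5\Big)^{1/2}.$$
With $\psi(x)=x-\lfloor x\rfloor-1/2$, we have $\sigma_h(u)=\psi(hu)/h$ almost everywhere, and $\alpha_h=h^{-2}$.

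For weights summing to one, put $e=\sum w_{\mathcal P}e_{\mathcal P}$ and $\mathcal B=[e,s]$. The matrix $\mathcal B$ is symmetric. Substituting $g=s-e$ in Lemma 1 gives
$$V-V_\infty=(V_\infty^{-1}-\mathcal B)^{-1}\{[e,e]-\mathcal BV_\infty\mathcal B\}(V_\infty^{-1}-\mathcal B)^{-1}.\tag{A.2}$$

**Lemma A.1.** Under (C1) and (C2), $\|e_{\mathcal P}-s'\sigma_{\mathcal P}\|\le C\alpha_{\mathcal P}$. Put $\sigma=\sum w_{\mathcal P}\sigma_{\mathcal P}$ and $\alpha=\sum|w_{\mathcal P}|\alpha_{\mathcal P}$. If $\int\sigma^2\to0$ and $\alpha^2=o(\int\sigma^2)$, then eventually $[g,s]>0$, and
$$V-V_\infty=\int_0^1Q\sigma^2\,du+o\Big(\int_0^1\sigma^2du\Big).$$

*Proof.* Let $\mathcal C$ be the class of twice continuously differentiable functions with $|\phi^{(j)}|\le C\varrho^{j+1/2}$ for $j=0,1,2$. It contains the functions in (C2). For both choices of $G$, $f\asymp\varrho^{-5}$ and $|f'/f|\le C\varrho$.

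*Smoothness of $s$.* Put $T_0=m_0=1$ and $A_0=A$. Expanding the residuals gives $[g,\tilde g]=E\{(Ag+Rg)^T\tilde g\}$, where
$$Rg=-\sum_{k=0}^d\{A_kE(m_kg)+m_kE(A_kg)\}+\sum_{j,k=0}^dm_jE(T_jT_kSS^T)E(m_kg).$$
Thus $R$ has finite rank and is built from functions in $\mathcal C$. By (3.2), $s_\Delta=A^{-1}(\Delta m-Rs_\Delta)$. The $j$th derivative of $A^{-1}$ is $O(\varrho^j)$ for $j=0,1,2$, so $s\in\mathcal C$.

It follows that $f|s'|^2$ is bounded and that $Q$ extends continuously to $[0,1]$. Indeed, $s'$ and $A$ are Lipschitz under quantile slicing, and $Q=O(\varrho^{-2})$ under tail-refined slicing.

*Estimates on one cell.* Write $P=P_{\mathcal P}$. Let $\|\cdot\|_I$ be the norm restricted to $I$, and let $\varrho_I$ be the value of $\varrho$ at the midpoint. Then $\Pr(U\in I)\asymp l_I\varrho_I^{-5}$, and for $\phi\in\mathcal C$,
$$\|\phi-P\phi\|_I^2\le Cl_I^3\varrho_I^{-2},\qquad\|A-PA\|_I^2\le Cl_I^3\varrho_I^{-3},\qquad\|\phi-P\phi-\phi'\sigma_{\mathcal P}\|_I^2\le Cl_I^5.\tag{A.3}$$

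To check these, note that each interior cell is no longer than its distance from $\{0,1\}$. For Farey cells this holds because neighbors with denominators $q,q'$ are $1/(qq')$ apart. Hence $\varrho\asymp\varrho_I$ on such a cell, and $E(U\mid U\in I)$ is within $Cl_I^2\varrho_I$ of the midpoint. Taylor's formula gives (A.3). The same argument covers the end cells under quantile slicing. On an end cell $(0,l]$ under tail-refined slicing, integration against $u^5$ gives $\|\phi\|_I^2+\|\phi'\sigma_{\mathcal P}\|_I^2\le Cl^5$ and $\|A\|_I^2\le Cl^6$, which suffices. The other end is symmetric.

*Comparison of the projections.* Put $\rho=s-Ps$ and $\delta=\Pi_{\mathcal P}\rho$, so that $e_{\mathcal P}=\rho-\delta$. For $\phi\in\mathcal C$,
$$|E(\phi\rho)|=|E\{(\phi-P\phi)\rho\}|\le C\sum l_I^3\le C\alpha_{\mathcal P}.\tag{A.4}$$
Since $\delta$ takes a constant value $\delta_I$ on each cell, we have, column by column,
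$$[\delta,\delta]=[\rho,\delta]=E\{\rho^T(A-PA)\delta\}+E(\rho^TR\delta)\le C\sum_Il_I^3\varrho_I^{-5/2}|\delta_I|+C\alpha_{\mathcal P}\|\delta\|.$$
By Cauchy–Schwarz the right side is at most $C\alpha_{\mathcal P}\|\delta\|$. So (A.1) gives $\|\delta\|\le C\alpha_{\mathcal P}$, and (A.3) gives the first assertion.

Together with (A.4), this also gives $E(\phi e)=O(\alpha)$ for $\phi\in\mathcal C$. Hence $\mathcal B=O(\alpha)$ by (3.2), and $[e,e]=E(e^TAe)+O(\alpha^2)$. Since $\|e-s'\sigma\|\le C\alpha$, the second assertion follows from (A.2). ∎

### A.3 Concentration at the Rationals

Let $\nu$ give mass 1 to each of 0 and 1, and mass $2q^{-3}$ to each reduced fraction $a/q\in(0,1)$. With Euler's totient $\varphi$, its total mass is $2\sum_q\varphi(q)q^{-3}=2\zeta(2)/\zeta(3)$. We use the Fourier series of $\psi$ and Franel's integral, which follows from it:
$$\psi(x)=-\sum_{j\ge1}\frac{\sin2\pi jx}{\pi j},\qquad\int_0^1\psi(hu)\psi(ku)\,du=\frac{\gcd(h,k)^2}{12hk}.\tag{A.5}$$

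**Lemma A.2.** In the sense of weak convergence on $[0,1]$, $12K^3\sigma_{\mathcal F_K}^2du\to\nu$. For the weights (2.1), $12K^3\sigma^2du\to\kappa(W)\nu$.

*Proof.* The first measure gives a Farey cell mass $(Kl_I)^3$. Here $l_I=1/(qq')$, and the denominators satisfy $q,q'\le K<q+q'$. Attach each cell to the endpoint with the smaller denominator $q$. Its mass is then at most $8q^{-3}$, and at most two cells are attached to each fraction. For a fixed $a/q$ and large $K$, each adjacent cell is attached to it and has $Kl_I\to1/q$. Dominated convergence proves the first claim.

For the second, put $D_K(u)=\sum_{h=2}^KW(h/K)\psi(hu)$. The denominator in (2.1) is asymptotic to $K^2$, so it suffices to study $\nu_K=12K^{-1}D_K^2\,du$. Put
$$c_{jk}=\int_0^\infty W(jt)W(kt)\,dt,\qquad L=\sum_{j,k\ge1}\frac{c_{jk}}{jk}=\frac{\pi^2}3\kappa(W).$$
The series converges absolutely because $|c_{jk}|\le C/\max(j,k)$.

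*Total mass.* Apply (A.5) and write each pair of slice numbers as $(ij,ik)$ with $j,k$ coprime. By Riemann sums and dominated convergence,
$$\nu_K[0,1]=\sum_{\gcd(j,k)=1}\frac1{jk}\cdot\frac1K\sum_{i:\ ij,ik\ge2}W\Big(\frac{ij}K\Big)W\Big(\frac{ik}K\Big)\to\sum_{\gcd(j,k)=1}\frac{c_{jk}}{jk}=\frac L{\zeta(3)}.$$
The last step uses $c_{ij,ik}=c_{jk}/i$. This limit equals $\kappa(W)\nu[0,1]$.

*Mass near a rational.* Fix a reduced fraction $a/q$ and $x\neq0$. Split the sum defining $D_K$ into residue classes modulo $q$. The identity $\sum_{j=0}^{q-1}\psi\{(j+y)/q\}=\psi(y)$ gives
$$\frac1KD_K\Big(\frac aq+\frac x{qK}\Big)\to\frac{D(x)}q,\qquad D(x)=\int_0^1W(t)\psi(tx)\,dt.$$
The function $D$ is odd. By Fatou's lemma, the $\nu_K$-mass of any one-sided neighborhood of $a/q$ has lower limit at least $12q^{-3}\int_0^\infty D^2$.

By (A.5), in the $L^2$ sense,
$$D(x)=-\frac1\pi\int_0^\infty\sum_{j\ge1}j^{-2}W(y/j)\,\sin(2\pi xy)\,dy.$$
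The series converges in $L^2$ because its terms have norm $O(j^{-3/2})$. Its squared norm is $L$, as the substitution $y=jkt$ in the $(j,k)$ term shows. Plancherel's theorem gives $12\int_0^\infty D^2=3L/\pi^2=\kappa(W)$.

Every weak limit point of $\nu_K$ therefore dominates $\kappa(W)\nu$. It has the same total mass, so the two measures are equal. ∎

### A.4 Proof of Theorem 1

Part 1 follows from Lemma A.1, since $12\psi(Ku)^2du$ converges weakly to Lebesgue measure. For FIRE, $\alpha^2\le K^{-2}\sum l_I^3=O(K^{-5})$. For a profile, $|w_h|\le Ch/K^2$, so $\alpha=O(K^{-2}\log K)$. Also $\kappa(W)>0$, by the inequality at the start of Section A.5. Lemmas A.1 and A.2 now give parts 2 and 4.

For a vector $v\ne0$, the function $sv$ is centered and nonzero. Hence $s'v\ne0$ on some interval. That interval has positive Lebesgue measure and positive $\nu$-measure, so the three limits are positive definite.

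For part 3, note that $\sum_{h,k}\gcd(h,k)^2/(hk)^2<\infty$. By (A.5), the series $\Psi(u)=\sum_{h\ge h_0}\psi(hu)/h$ converges in $L^2$. By Lemma A.1, so does $e_*=\sum_{h\ge h_0}e_h$. Thus $Ke\to e_*$, and (A.2) gives
$$K^2(V-V_\infty)\to V_\infty\{[e_*,e_*]-[e_*,s]V_\infty[s,e_*]\}V_\infty.$$

Suppose this limit is singular. Then $e_*v=s\tilde v$ for some vectors $v\ne0$ and $\tilde v$. Choose a compact interval $I_0\subset(0,1)$ on which $|s'v|$ is bounded below. On $I_0$ we have
$$|e_h-s'\sigma_h|\le Ch^{-3/2}.$$
Indeed, the Taylor remainder is $O(h^{-2})$ there, and the step function $\delta$ has norm $O(h^{-2})$ while the cells meeting $I_0$ have probability at least a constant times $1/h$. These bounds are summable and $s$ is bounded on $I_0$. So $\Psi$ is essentially bounded on $I_0$.

Take a reduced fraction $a/q$ in the interior of $I_0$ and average over $(a/q,a/q+x)$. The average of $\psi(hu)$ is $\psi(ha/q)+hx/2$ when $h\le1/(qx)$, and it is always $O\{1/(hx)\}$. The periodic sequence $\psi(ha/q)$ has mean $-1/(2q)$. The average of $\Psi$ is therefore
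$$-\frac1{2q}\log\frac1x+O(1)\qquad(x\downarrow0),$$
which contradicts boundedness. ∎

### A.5 Proof of Theorem 2 and Table 1

Put $W^*(t)=\sum_jW(jt)/j$. Then $\int_0^1tW^*=\zeta(3)\int_0^1tW=\zeta(3)$. Cauchy–Schwarz gives $\int_0^1W^{*2}\ge3\zeta(3)^2$, which is $\kappa(W)\ge\kappa^*$.

The function $W(t)=3\zeta(3)tM(1/t)$ is bounded and has countably many discontinuities. Since $\sum_{j\le x}M(x/j)=1$ for $x\ge1$, it has $W^*(t)=3\zeta(3)t$. It is therefore a profile and attains equality.

The two middle rows of Table 1 follow by direct integration. For $W(t)=3t$, we have $W^*(t)=3t\lfloor1/t\rfloor$ and $\int W^{*2}=3\sum_i(2i-1)i^{-3}$. For $W(t)=(24/7)\,t\,1\{t>1/2\}$, the number of $j$ with $1/2<jt\le1$ is at least $i$ exactly when $t\le1/(2i-1)$. Hence $\int W^{*2}=\frac13(24/7)^2\sum_i(2i-1)^{-2}=24\pi^2/49$.

For part 2, model (3.1) has $[g,\tilde g]=\int g^T\tilde g-(\int gm)^T(\int\tilde gm)$ for centered functions. It follows that
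$$V_\infty=\frac{1-\lambda}\lambda I_r,\qquad\Pi_{\mathcal P}s=\frac{P_{\mathcal P}m}{1-\|P_{\mathcal P}m\|^2}\,I_r.$$
So $g=g_0I_r$ in Lemma 1, where $g_0$ ranges over the elements of $\mathrm{span}(P_2m,\dots,P_Km)$ with $\int g_0m>0$. If $\omega$ is the angle between $g_0$ and $m$, then
$$V-V_\infty=\lambda^{-1}\tan^2\omega\;I_r.$$

In the linear example, $m-P_hm=\sqrt{12\lambda}\,\sigma_h$ and $P_1m=0$. By (A.5), the smallest value of $\sin^2\omega$ is the minimum, subject to $\sum_{h=1}^Kx_h=1$, of
$$12\int\Big(\sum_{h=1}^Kx_h\sigma_h\Big)^2=\sum_{h,k}x_hx_k\frac{\gcd(h,k)^2}{h^2k^2}=\sum_{j\le K}J_2(j)y_j^2,\qquad y_j=\sum_{h:\,j\mid h}\frac{x_h}{h^2}.\tag{A.6}$$
Here we used $\sum_{j\mid h}J_2(j)=h^2$. The same identity turns the constraint into $\sum J_2(j)y_j=1$.

By Cauchy–Schwarz, the minimum is $1/N_K$, attained when every $y_j=1/N_K$. Möbius inversion shows that this corresponds to $x_h=h^2M(K/h)/N_K$. Thus the smallest $\tan^2\omega$ is $1/(N_K-1)$.

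Finally, $N_K=\sum_j\mu(j)\sum_{i\le K/j}i^2\sim K^3/\{3\zeta(3)\}$. For FIRE, $\sin^2\omega=\sum l_I^3\sim2\zeta(2)/\{\zeta(3)K^3\}$. The ratio tends to $3\zeta(3)^2/\{2\zeta(2)\}=\kappa^*$. ∎

### A.6 Proof of Theorem 3

Write $O_*(a_n)$ for a quantity whose $L^k$ norm is $O(a_n)$ for every fixed $k$, uniformly in the weights and partitions. Order the sample by $Y$. Let $t$ be the vector of values of $T$, and let $\mathbf S$ be the $n\times r$ matrix of values of $S$. Then $\mathbf S$ is standard normal and independent of $t$. Put $\mathbf N=\mathbf H-z\mathbf C$, which has trace zero and norm at most one, and define
$$(x_0,x_1,x_2)=n^{-1}(t^T\mathbf Ct,\ t^T\mathbf Nt,\ t^T\mathbf N^2t).$$

*Step 1.* We claim that
$$(x_0,x_1,x_2)=\big(1,\ \gamma,\ \|\bar m-zm\|^2+(1-\lambda)\tau/n\big)+O_*(n^{-1/2}),\tag{A.7}$$
and that the remainder has expectation $O(n^{-1})$.

Write $t=t^{(1)}+t^{(2)}+t^{(3)}$. Here $t^{(1)}_i=m(i/n)$, $t^{(2)}_i=m(U_{(i)})-m(i/n)$, and $t^{(3)}$ is independent normal noise with variance $1-\lambda$. Taylor's formula and the moments of uniform order statistics give $t^{(2)}_i=O_*(n^{-1/2})$ and $Et^{(2)}_i=O(n^{-1})$, uniformly in $i$. All terms involving $t^{(2)}$, and all terms linear in $t^{(3)}$, therefore belong to the remainder. The terms quadratic in $t^{(3)}$ have mean $(1-\lambda)(1-1/n,\,0,\,\tau/n)$ and fluctuations $O_*(n^{-1/2})$.

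For the terms quadratic in $t^{(1)}$, identify vectors with step functions on $n$ equal cells. Passing to sample slices moves each boundary by at most $1/n$, so each slice average of $m$ changes by $O(1/n)$. A moved boundary also affects a set of length at most $1/n$, on which the change is at most a constant times the lengths of the two adjacent cells. Hence $\hat P_{\mathcal P}t^{(1)}$ is within $O(1/n)$ of $P_{\mathcal P}m$ in $L^1$, and $\mathbf Nt^{(1)}$ is within $O(1/n)$ of $\bar m-zm$. All these functions are bounded, and the claim follows.

*Step 2.* Put $\ell_0=x_1/x_0$ and $\mathbf L=\mathbf N-\ell_0\mathbf C$. Replacing $\mathbf H$ by $\mathbf L$ shifts the Rayleigh quotient by a constant and leaves the estimator unchanged. We have $t^T\mathbf Lt=0$ and $\mathrm{tr}\,\mathbf L=-(n-1)\ell_0$. Define
$$v=\mathbf S^T\mathbf Lt/n,\qquad\Xi=\mathbf S^T\mathbf L\mathbf S/n+\ell_0I_r.$$
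Both are $O_*(n^{-1/2})$, as is the difference between $I_p$ and the sample covariance of $(T,S)$. We may assume that these three quantities and the remainder in (A.7) are smaller than a small fixed constant, because the complementary event has probability $O(n^{-k})$ for every $k$. In particular, $\ell_0\ge\gamma_0/2$.

In the direction $(a,\theta)$, the numerator of the quotient is
$$2a\,\theta^Tv-\theta^T(\ell_0I_r-\Xi)\theta\le Ca^2|v|^2.$$
The maximum $\ell$ thus satisfies $0\le\ell\le C|v|^2$, and a maximizer has $a\ne0$. Take $a=1$. The last $r$ eigenvector equations give
$$\theta=\Big(\ell_0I_r-\Xi+\frac\ell n\mathbf S^T\mathbf C\mathbf S\Big)^{-1}\Big(v-\frac\ell n\mathbf S^T\mathbf Ct\Big)=\frac v{\ell_0}+\frac{\Xi v}{\ell_0^2}+O_*(n^{-3/2}).$$
Therefore
$$\sin^2\vartheta_n=\frac{|v|^2}{\ell_0^2}+\frac{2v^T\Xi v}{\ell_0^3}+O_*(n^{-2}).$$

*Step 3.* Given $t$, the vector $v$ is centered normal with covariance $n^{-1}(x_2-x_1^2/x_0)I_r$. Conditioning also on $v$ fixes only the component of each column of $\mathbf S$ along $\mathbf Lt$. Hence $E(\Xi\mid t,v)=O_*(n^{-1})$, and the cross term has expectation $O(n^{-2})$.

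It follows that $(n/r)E\sin^2\vartheta_n$ equals, up to $O(n^{-1})$, the expectation of $x_2x_0^2/x_1^2-x_0$ on the event where the remainder in (A.7) is small. By Step 1 and Taylor's formula, this is
$$\gamma^{-2}\{\|\bar m-zm\|^2+(1-\lambda)\tau/n\}-1+O(n^{-1}).$$
Since $\|\bar m-zm\|^2=\gamma^2/\lambda+\|\bar m^\perp\|^2$, the theorem follows. ∎

### A.7 Proof of Corollary 1

*Part 1.* For one partition with $N$ cells, $z=(N-1)/(n-1)$, $\tau=(N-1)(1-z)$, and
$$\|\bar m^\perp\|^2=\|m-\bar m\|^2\|\bar m\|^2/\lambda.$$
In the stated ranges, $z\le1/2$ for large $n$. Also $\|\bar m\|^2\to\lambda$ as the partitions become finer, so $\gamma$ is bounded below when $\bar m\ne0$. By (A.3) and Lemma A.2, $\|m-\bar m\|^2$ has exact order $h^{-2}$ for $\mathcal P_h$ and $K^{-3}$ for $\mathcal F_K$. It remains to minimize $h^{-2}+h/n$ and $K^{-3}+K^2/n$.

*Part 2.* For a nonnegative profile, (A.3) and Lemma A.2 give $\|\bar m^\perp\|^2\le\|m-\bar m\|^2=O(K^{-3})$. Also $\tau\le K$. This proves the upper bound.

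For $h\le k\le\sqrt n$, we have
$$\mathrm{tr}(\hat P_h\hat P_k)=h-\frac{h^2-\gcd(h,k)^2}{3k}+O(1).\tag{A.8}$$
Indeed, the trace is the sum of $|I\cap I'|^2/(|I||I'|)$ over pairs of sample slices. Replacing these by exact cells changes each of at most $h+k$ terms by $O(h/n)$. The boundary $j/h$ splits a cell of $\mathcal P_k$ at the fraction $b_j=jk/h-\lfloor jk/h\rfloor$. The exact sum is therefore $(h/k)\{k-2\sum_{j<h}b_j(1-b_j)\}$, and $\sum_{j<h}b_j(1-b_j)=\{h^2-\gcd(h,k)^2\}/(6h)$. This proves (A.8). In this range we also have $\tau=\sum w_hw_k\mathrm{tr}(\hat P_h\hat P_k)+O(1)$.

Now take the linear example, where $\gamma\ge3\lambda/4-o(1)$, and let $k_0$ be a median of the weights. By (A.8), $\tau\ge k_0/6-O(1)$. The double sum in (A.6) has nonnegative terms when $x=w$, so keeping only $h,k\le k_0$ gives
$$\|m-\bar m\|^2\ge\frac{\lambda}{4N_{k_0}}\ge\frac\lambda{4k_0^3}.$$
The function $m-\bar m$ is orthogonal to $\sin2\pi u$, which carries the fraction $6/\pi^2$ of $\|m\|^2$. Hence $\|\bar m^\perp\|^2\ge(6/\pi^2)\|m-\bar m\|^2$. Up to $O(n^{-1})$, the risk $\mathcal R_n$ is thus at least a constant times $k_0^{-3}+k_0/n\ge n^{-3/4}$.

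*Part 3.* For equal weights, (A.5) gives
$$\frac{K^2\|\bar m^\perp\|^2}\lambda\to\sum_{h,k\ge3}\mathrm{lcm}(h,k)^{-2}-\Big(\sum_{h\ge3}h^{-2}\Big)^2=:c_0.$$
Over all $h,k\ge1$ the double sum is $\zeta(2)^3/\zeta(4)=5\zeta(2)/2$. Its rows $h=1$ and $h=2$ sum to $\zeta(2)$ and $7\zeta(2)/16$, and the block $h,k\le2$ sums to $7/4$. Hence $c_0$ is the quantity in braces in the corollary.

Since $\sum_{h\le k}\gcd(h,k)^2\le k^2(1+\log k)$, formula (A.8) gives
$$\frac\tau K\to2\int_0^1\int_0^y\Big(x-\frac{x^2}{3y}\Big)dx\,dy=\frac7{27}.$$
For a single scheme, both constants equal one. The minimum of $a/K^2+bK/n$ is asymptotically proportional to $a^{1/3}(b/n)^{2/3}$, which gives the stated ratio. ∎

## REFERENCES

An, H., Won, S., and Yoo, J. K. (2017), "Fused Sliced Average Variance Estimation," *Journal of the Korean Statistical Society*, 46, 623–628.

Arlot, S., and Genuer, R. (2014), "Analysis of Purely Random Forests Bias," arXiv:1407.3939.

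Cook, R. D., and Ni, L. (2005), "Sufficient Dimension Reduction via Inverse Regression: A Minimum Discrepancy Approach," *Journal of the American Statistical Association*, 100, 410–428.

Cook, R. D., and Zhang, X. (2014), "Fused Estimators of the Central Subspace in Sufficient Dimension Reduction," *Journal of the American Statistical Association*, 109, 815–827.

Donald, S. G., and Newey, W. K. (2001), "Choosing the Number of Instruments," *Econometrica*, 69, 1161–1191.

Franel, J. (1924), "Les Suites de Farey et le Problème des Nombres Premiers," *Göttinger Nachrichten*, 198–201.

Hall, R. R. (1970), "A Note on Farey Series," *Journal of the London Mathematical Society*, Series 2, 2, 139–148.

Hilberdink, T., Luca, F., and Tóth, L. (2020), "On Certain Sums Concerning the gcd's and lcm's of $k$ Positive Integers," *International Journal of Number Theory*, 16, 77–90.

Hsing, T., and Carroll, R. J. (1992), "An Asymptotic Theory for Sliced Inverse Regression," *The Annals of Statistics*, 20, 1040–1061.

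Li, K. C. (1991), "Sliced Inverse Regression for Dimension Reduction," *Journal of the American Statistical Association*, 86, 316–342.

Lin, Q., Zhao, Z., and Liu, J. S. (2018), "On Consistency and Sparsity for Sliced Inverse Regression in High Dimensions," *The Annals of Statistics*, 46, 580–610.

Lindqvist, P., and Seip, K. (1998), "Note on Some Greatest Common Divisor Matrices," *Acta Arithmetica*, 84, 149–154.

Lindsay, B. (1988), "Composite Likelihood Methods," *Contemporary Mathematics*, 80, 220–239.

Portier, F. (2016), "An Empirical Process View of Inverse Regression," *Scandinavian Journal of Statistics*, 43, 827–844.

Portier, F., and Delyon, B. (2013), "Optimal Transformation: A New Approach for Covering the Central Subspace," *Journal of Multivariate Analysis*, 115, 84–107.

Scott, D. W. (1985), "Averaged Shifted Histograms: Effective Nonparametric Density Estimators in Several Dimensions," *The Annals of Statistics*, 13, 1024–1040.

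Zhang, N., Yu, Z., and Wu, Q. (2018), "Overlapping Sliced Inverse Regression for Dimension Reduction," arXiv:1806.08911.

Zhu, L., and Ng, K. W. (1995), "Asymptotics of Sliced Inverse Regression," *Statistica Sinica*, 5, 727–736.
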